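# The Approximation Threshold of Partitioned Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partitioned least squares is linear regression in which the coefficients of each prescribed group of features must share a sign. Esposito, Cerrato and Locatelli proved the problem NP-complete by a reduction from subset sum, which leaves its approximability open. We determine the best polynomial-time approximation ratio for every bound $\kappa>1$ on the condition number and every bound, finite or infinite, on the group size. We also determine it when arbitrary collinearity is allowed inside the groups. Every ratio above the threshold is attained by randomized rounding of a convex relaxation, and every ratio below it is strongly NP-hard. The threshold is given by a Gaussian variational formula. For the ordinary condition number it lies between $(\kappa+5)/6$ and $\kappa/4+4/3$, and its slope at $\kappa=1$ is exactly $1/2-1/\pi$.

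**Keywords:** Least Squares, Semidefinite Relaxation, Condition Number, Hardness of Approximation

## 1 Introduction

The features of a regression problem often fall into groups whose members are known to act on the response in the same direction. The Partitioned Least Squares (PartitionedLS) problem of Esposito, Cerrato and Locatelli [1] turns this knowledge into a constraint. Those authors solve an instance with $K$ groups through $2^K$ convex problems, and propose a semidefinite lower bound for use in branch and bound. They also prove that the problem is NP-complete for groups of two features.

Their reduction starts from subset sum, so it excludes neither pseudo-polynomial algorithms nor approximation schemes. It also does not tell whether well-conditioned data make the problem easier. To our knowledge, no stronger hardness result and no approximation guarantee have appeared for the problem since.

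In this paper we find the exact ratio at which approximating PartitionedLS becomes NP-hard. Section 2 defines this threshold, Section 3 gives the algorithm, Section 4 proves the matching hardness, and Section 5 estimates the threshold.

Several lines of work are related to ours. The cooperative lasso [2] favours sign-coherent groups through a convex penalty, but does not enforce coherence. Lin, Mirrokni and Woodruff [3] obtain a condition-number barrier for sparse least squares under a small-set expansion hypothesis. Their result concerns the size of the support, whereas ours concerns the residual.

Our algorithm combines Shor's relaxation [4] with Gaussian sampling, as in [5, 6]. Following the sampling by a local improvement is a known heuristic [7]. We analyse the improvement step with the forward–backward envelope [8].

Our reduction follows the Smooth Label Cover method of Guruswami, Raghavendra, Saket and Wu [9], in the form given by Briët, Regev and Saket [10]. The constraint subspace and the decoding argument of Section 4 are theirs. Matching an algorithm and a hardness result through a variationally defined constant is in the spirit of Raghavendra [11]. The step specific to our problem is Lemma 1, which converts any solution of the relaxation into a gadget for the reduction.

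We provide the following results:

- the exact approximation threshold for each condition number and each group size;
- the exact threshold when only the conditioning *between* groups is bounded, which covers rank-deficient data;
- for unrestricted group sizes, optimality of the worst-case guarantee of the semidefinite relaxation among all polynomial-time lower bounds, unless P = NP;
- strong NP-hardness of approximation within a constant larger than 1, for groups of at most two features and designs arbitrarily close to orthogonal.

## 2 Model description

Table 1 collects the notation. Unmarked norms are Euclidean, and inputs are rational.

**Table 1.** Notation

| Symbol | Definition |
|---|---|
| $X,\ y$ | the $N\times M$ data matrix and the response |
| $P_1,\dots,P_K$ | the partition of the features |
| $w_k,\ A_k$ | the block of a vector, or diagonal block of a matrix, for group $k$ |
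| $\operatorname{cond}(Q)$ | $\lambda_{\max}(Q)/\lambda_{\min}(Q)$ |
| $g,\ \varphi,\ \Phi$ | a standard normal variable, its density and its distribution function |
| $V(U)$ | the total variance $\mathbb E\lVert U-\mathbb EU\rVert^2$ of a random vector |
| $U^{(t)}$ | a Gaussian vector with mean $\mathbb EU$ and covariance $t^2\operatorname{Cov}U$ |

In [1], each coefficient is a signed group weight times a nonnegative feature weight. We use the equivalent form of [1, Section 3.4].

**Definition 1.** The PartitionedLS problem is
$$p^\star=\min\big\{\|Xw-y\|^2:\ w_k\ge0\text{ or }w_k\le0\text{ for each }k\big\}.$$

**Definition 2.** For $s\in\{2,3,\dots,\infty\}$, an *$(s,\kappa)$-instance* has groups of size at most $s$ and $\operatorname{cond}(X^\top X)\le\kappa$. A *$(\ast,\kappa)$-instance* is one that admits a factorization $X=\tilde XR$ with $\operatorname{cond}(\tilde X^\top\tilde X)\le\kappa$, where $R$ is block diagonal with one arbitrary, possibly rectangular, block $R_k$ per group.

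In a $(\ast,\kappa)$-instance, the features of a group may be linearly dependent. The factorization is not part of the input.

The feasible sets we meet have the form
$$\mathcal C=\prod_k(\mathcal K_k\cup-\mathcal K_k).$$
We say that $\mathcal C$ has *type $s$* if each $\mathcal K_k$ is a nonnegative orthant of dimension at most $s$. It has *type $\ast$* if each $\mathcal K_k$ is a cone generated by finitely many rational vectors. We write $d(x)$ for the distance from $x$ to the set $\mathcal C$ of its ambient space. The function $d^2$ is additive over groups.

**Definition 3.** Let $\kappa>1$ and $\delta=1/(\kappa-1)$. For a set $\mathcal C$ and a finitely supported random vector $U$ in its ambient space, put
$$D(U)=\mathbb E\,d(U)^2+\delta V(U),\qquad G(U,t)=\mathbb E\,d(U^{(t)})^2+\delta t^2V(U).$$
The *threshold* is
$$\Gamma_s(\kappa)=\sup_{\mathcal C,\,U}\ \inf_{t\ge0}\ \frac{G(U,t)}{D(U)},\tag{1}$$
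where $\mathcal C$ has type $s$ and $D(U)>0$.

Thus $\Gamma_s(\kappa)$ is the largest loss incurred when a random vector is replaced by its best rescaled Gaussian counterpart. Our main result is the following.

**Theorem 1.** *Fix $\kappa>1$ and $s\in\{2,3,\dots,\infty,\ast\}$.*

1. *Let $\rho>\Gamma_s(\kappa)$. On $(s,\kappa)$-instances, a randomized polynomial-time algorithm returns a feasible solution whose value is at most $\rho p^\star$ with probability at least $2/3$. A deterministic polynomial-time algorithm computes a number in $[p^\star/\rho,\,p^\star]$.*
2. *Let $1\le\rho<\Gamma_s(\kappa)$. Given an $(s,\kappa)$-instance and a number $\tau$, it is NP-hard to distinguish $p^\star\le\tau$ from $p^\star>\rho\tau$. This holds even if the entries of $X$ and $y$ are polynomially bounded integers.*

**Theorem 2.** *Let $\chi=1/2$ if $s\ne\ast$, and $\chi=1$ if $s=\ast$. Then:*

1. $1+\chi(\kappa-1)/3\ \le\ \Gamma_s(\kappa)\ \le\ 1+\chi(\kappa-1)$;
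2. $\Gamma_s(\kappa)\le\kappa/4+4/3$ *for $s\neq\ast$;*
3. $\Gamma_s(\kappa)=1+\chi(1-2/\pi)(\kappa-1)+O((\kappa-1)^2)$ *as $\kappa\to1$, uniformly in $s$.*

The proof of Theorem 2 uses only Definition 3, so we may use $1\le\Gamma_s(\kappa)\le\kappa$ throughout. Replacing $\delta$ by $\delta'$ multiplies each of $D$ and $G$ by a factor between $1$ and $\delta'/\delta$. Hence $\Gamma_s$ is continuous on $(1,\infty)$.

**Remark 1.** The ridge penalty of [1] is a multiple of $\sum_k(\sum_{i\in P_k}w_i)^2$, which amounts to $K$ extra rows of $X$. Theorem 1(1) therefore covers the regularized problem, with $\kappa$ measured on the augmented matrix.

## 3 Algorithms

### 3.1 Normal form and relaxation

By continuity, we may increase $\kappa$ slightly. We can then assume that we have a rational factorization $X=\tilde XR$ with
$$I/\kappa\preceq Q\preceq I,\qquad Q=\tilde X^\top\tilde X .$$
For $s\ne\ast$, rescale $X$ and $y$ and take $R=I$.

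For $s=\ast$, let $X'$ consist of a column basis of each group. By Definition 2, some positive definite block diagonal $\Lambda$ satisfies $\Lambda/\kappa\preceq X'^\top X'\preceq\Lambda$. With the slack gained in $\kappa$, semidefinite programming and approximate Cholesky factorization give such a matrix in the form $S^\top S$, with $S$ rational and block diagonal. Take $\tilde X=X'S^{-1}$.

The problem is now to minimize $f(z)=\|\tilde Xz-y\|^2$ over the set $\mathcal C$ with $\mathcal K_k=R_k\mathbb R_+^{P_k}$. This set has type $s$. A nearest point of $\mathcal C$, with a feasible preimage under $R$, is found by $2K$ nonnegative least squares problems.

We use the relaxation
$$\begin{aligned}\text{minimize}_{m,A}\quad&\operatorname{val}(m,A)=\operatorname{tr}(X^\top XA)-2y^\top Xm+\|y\|^2\\ \text{s.t.}\quad&A\succeq mm^\top,\qquad A_k\in\mathcal M\quad\forall k.\end{aligned}\tag{2}$$
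For $s\in\{\infty,\ast\}$, $\mathcal M$ is the set of entrywise nonnegative matrices. This is the relaxation of [1, Section 3.4], with the semidefinite constraint imposed on the whole matrix. For finite $s$, $\mathcal M$ is the set of completely positive matrices, those of the form $BB^\top$ with $B\ge0$.

Each feasible $w$ gives a feasible point $(w,ww^\top)$ of (2) with the same value. Conversely, to a feasible $(m,A)$ we attach the Gaussian vectors
$$W\sim\mathcal N(m,A-mm^\top),\qquad Z=RW,$$
so that $\operatorname{val}(m,A)=\mathbb Ef(Z)$.

### 3.2 From the relaxation to a finitely supported vector

The vector $Z$ need not lie in $\mathcal C$. The next lemma lets us argue as if it did.

**Lemma 1.** *Let $Y$ take values in the space of $Z$ and be jointly Gaussian with $W$. For every $\eta>0$, there are a set of type $s$ and a finitely supported $U$ in its ambient space such that*

*(a) $V(U)=V(Y)$;*

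*(b) $\mathbb E\,d(U)^2\le\mathbb E\|Z-Y\|^2+\eta$;*

*(c) $\mathbb E\,d(U^{(t)})^2\ge\mathbb E\,d(Y^{(t)})^2-\eta(1+t^2)$ for all $t\ge0$.*

*Proof.* All quantities are additive over groups, so it suffices to treat one group and concatenate the results. We drop the index $k$.

*Finite $s$.* Here $Z=W$ and $A=BB^\top$ with $B\ge0$. Since $A\succeq mm^\top$, the linear functional $B^\top x\mapsto m^\top x$ is well defined and has norm at most 1. Hence $m=Bu$ with $\|u\|\le1$. After appending a zero column to $B$, we may assume $\|u\|=1$.

Choose an orthogonal matrix $O$ close to $I$ such that $u'=Ou$ has no zero entry. Let $E$ equal $e_j/u'_j$ with probability $(u'_j)^2$, where $e_j$ is the $j$-th unit vector. Then $\mathbb EE=u'$ and $\mathbb E[EE^\top]=I$. So $W'=BO^\top E$ has the same first two moments as $W$. Moreover $BE\in\mathcal C$ always, which gives $\mathbb E\,d(W')^2\le\|B(O^\top-I)\|_F^2$.

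Write $Y=h(W)+S$, with $h$ affine and $S$ centred and independent of $W$. Put $U=h(W')+S'$, where $S'$ is centred, finitely supported, independent of $W'$, and has the covariance of $S$. The pairs $(W',U)$ and $(W,Y)$ have the same first two moments. This gives (a), (c) and $\mathbb E\|W'-U\|^2=\mathbb E\|W-Y\|^2$. The triangle inequality gives (b) when $O$ is close enough to $I$.

*A sign variable for $s\in\{\infty,\ast\}$.* Now we know only that $\mathbb E[W_iW_j]\ge0$. In $L^2$, let $\xi$ be the projection of the constant 1 onto the cone generated by the $W_i$. Then
$$\mathbb E[\xi(1-\xi)]=0,\qquad\mathbb E[(1-\xi)W_i]\le0,\qquad\mathbb E[\xi W_i]\ge0.$$
The first two relations are the optimality conditions of the projection. The third holds because $\xi$ is a nonnegative combination of the $W_j$.

Consequently $p=\mathbb E\xi=\mathbb E\xi^2$ lies in $[0,1]$. A Bernoulli variable $\xi'$ with mean $p$ has the same first two moments as $\xi$. By joint Gaussianity,
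$$\mathbb E[W\mid\xi]=\ell(\xi),\qquad Y=h(\xi)+S,$$
with $\ell,h$ affine and $S$ centred Gaussian, independent of $\xi$. Matching moments gives
$$p\,\ell(1)=\mathbb E[\xi W]\ge0,\qquad(1-p)\,\ell(0)=\mathbb E[(1-\xi)W]\le0.$$
So $b\,\ell(\xi')\ge0$ almost surely, where $b=2\xi'-1$. Matching moments and Jensen's inequality also give
$$\mathbb E\|h(\xi')-R\ell(\xi')\|^2\le\mathbb E\|Y-Z\|^2.\tag{3}$$
We realize $Y^{(t)}$ as $h(\xi_t)+tS$, where $\xi_t=p+t(\xi-p)$.

*The case $s=\infty$.* Let $\sigma_i^2=\operatorname{Var}S_i$. Take two-valued variables $\zeta_{il}\ge-\epsilon$, for $1\le l\le L$, with mean 0 and variance 1, independent of each other and of $\xi'$. Form a single group with coordinates
$$U_{il}=L^{-1/2}\big(h_i(\xi')+b\,\sigma_i\zeta_{il}\big).$$
The variables $b\zeta_{il}$ are centred, orthonormal and uncorrelated with $\xi'$. This proves (a). The vector with coordinates $L^{-1/2}(\ell_i(\xi')+b\,\sigma_i(\zeta_{il}+\epsilon))$ lies in the orthant of sign $b$. Together with (3), this proves (b) for small $\epsilon$, whatever $L$ is.

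The coordinates of $U^{(t)}$ can be realized as $L^{-1/2}(h_i(\xi_t)+t\sigma_ig_{il})$, with independent standard normal $g_{il}$. Given $\xi$, the squared distance from $U^{(t)}$ to either orthant is an average of $L$ independent, identically distributed terms. It differs from its conditional mean by $O((1+t^2)/\sqrt L)$ in $L^1$.

Squared distance to an orthant is a sum over coordinates. That conditional mean therefore equals the conditional mean of the corresponding squared distance for $Y^{(t)}$. The minimum of two conditional means is at least the conditional mean of the minimum, so (c) holds for large $L$.

*The case $s=\ast$.* Let $\sigma^2=V(S)$. We use two groups. The first keeps the cone $\mathcal K$ and carries $h(\xi')$. The second has the cone
$$\mathcal K'=\{(x_0,x)\in\mathbb R^{1+L}:\|x\|_1\le x_0\}$$
and carries $U'=\sigma(1,\pm e_j)$, with uniformly random sign and index. Since $U'\in\mathcal K'$ and $V(U')=\sigma^2$, we get (a), and (3) gives (b).

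Comparing $Y^{(t)}$ with a point of $\mathcal C$ nearest to $h(\xi_t)$ yields
$$\mathbb E\,d(Y^{(t)})^2\le\mathbb E\,d(h(\xi_t))^2+t^2\sigma^2 .$$
For (c), it remains to show that, for large $L$,
$$\mathbb E\,d(U'^{(t)})^2\ge t^2\sigma^2-\eta(1+t^2).\tag{4}$$
We have $U'^{(t)}=\sigma(1,t\mathbf g/\sqrt L)$, with $\mathbf g$ standard normal in $\mathbb R^L$. The vector $(\mp\|\mathbf g\|_\infty,\mathbf g)$ has nonpositive inner product with every point of $\pm\mathcal K'$. Therefore $d(U'^{(t)})\ge\sigma(ta_L-b_L)_+$, where
$$a_L=\frac{\|\mathbf g\|^2/\sqrt L}{\sqrt{\|\mathbf g\|^2+\|\mathbf g\|_\infty^2}},\qquad b_L=\frac{\|\mathbf g\|_\infty}{\sqrt{\|\mathbf g\|^2+\|\mathbf g\|_\infty^2}}.$$
As $L\to\infty$, we have $a_L\to1$ and $b_L\to0$ in $L^2$. Since $(ta-b)_+^2\ge t^2a^2-2tab$, (4) follows. ∎

### 3.3 Rounding

Let $T(z)=z-\tilde X^\top(\tilde Xz-y)$ be a gradient step. The rounding rescales a Gaussian sample about its mean, applies $T$, and projects onto $\mathcal C$.

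```
function PartLS-round(X, y, P)
  (m, A) = near-optimal feasible point of (2)
  for t in the grid of Section 3.4, repeated O(1/η) times
    w = sample from N(m, t² (A - m mᵀ))
    record a point of C nearest to T(R w)
  end
  return a feasible preimage of the best recorded point
end
```

To analyse it, put
$$q(z)=f(z)-\|z-Tz\|^2=(\tilde Xz-y)^\top(I-\tilde X\tilde X^\top)(\tilde Xz-y)\ge0 .$$
Since $Q\preceq I$, every $x$ satisfies
$$f(x)\le f(z)+2\langle z-Tz,x-z\rangle+\|x-z\|^2=q(z)+\|x-Tz\|^2.$$
So a point of $\mathcal C$ nearest to $Tz$ has value at most
$$F(z)=q(z)+d(Tz)^2,$$
which is the forward–backward envelope [8].

**Lemma 2.** *Every feasible point of (2) satisfies*
$$p^\star\le\inf_{t\ge0}\mathbb EF(Z^{(t)})\le\Gamma_s(\kappa)\operatorname{val}(m,A).$$

*Proof.* The first inequality holds because $F\ge p^\star$. For the second, set
$$Y=T(Z),\qquad q_0=q(\mathbb EZ),\qquad v=\operatorname{tr}\big((Q-Q^2)\operatorname{Cov}Z\big).$$
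Then
$$\operatorname{val}(m,A)=q_0+v+\mathbb E\|Z-Y\|^2,\qquad\mathbb EF(Z^{(t)})=q_0+t^2v+\mathbb E\,d(Y^{(t)})^2.\tag{5}$$
For $x\in[1/\kappa,1]$ we have $x-x^2\ge\delta(1-x)^2$. The linear part of $T$ is $I-Q$, so $v\ge\delta V(Y)$.

Take $U$ from Lemma 1. Append a group with cone $\mathbb R_+$, on which $d$ vanishes, and give it enough variance to make $\delta V(U)=v+\eta$. By Lemma 1 and (5),
$$G(U,t)\ge\mathbb EF(Z^{(t)})-q_0-\eta,\qquad0<D(U)\le\operatorname{val}(m,A)-q_0+2\eta .$$
By (1),
$$\inf_t\mathbb EF(Z^{(t)})\le q_0+\eta+\Gamma_s(\kappa)\big(\operatorname{val}(m,A)-q_0+2\eta\big).$$
Use $q_0\ge0$ and $\Gamma_s(\kappa)\ge1$, and let $\eta\to0$. ∎

### 3.4 Running time and accuracy

*Proof of Theorem 1(1).* Fix a small $\eta>0$. Let $c$ be the unconstrained minimizer of $f$. The number $p_0=f(c)+d(c)^2/\kappa$ is a computable lower bound on $p^\star$. If $p_0=0$, then $c$ is feasible and optimal, so assume $p_0>0$.

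*Solving (2).* Some optimal $w$ has polynomial bit size, since fixing the signs leaves a convex quadratic program. We may thus bound $\operatorname{tr}A$ by a large number of polynomial bit size without excluding $(w,ww^\top)$.

Membership in the resulting convex set is decidable in polynomial time. For finite $s$, this holds because the completely positive matrices of each order at most $s$ form a fixed semialgebraic set, by the theorems of Carathéodory and Tarski–Seidenberg. The set also contains a ball of radius $1/2$ about $(0,\,2MI+\mathbf 1\mathbf 1^\top)$. Indeed, a nonnegative, symmetric, diagonally dominant matrix is a nonnegative combination of the matrices $(e_i+e_j)(e_i+e_j)^\top$, so it is completely positive.

A linear function can be minimized to any additive accuracy, in polynomial time, over a bounded convex set given by a membership test and an interior ball [12, Section 4.3]. A small move toward the centre of the ball restores exact feasibility. With accuracy $\eta p_0$, we obtain a feasible $(m,A)$ whose value, written $\operatorname{val}$, is at most $(1+\eta)p^\star$. By Lemma 2, $\operatorname{val}/(1+\eta)$ is the required deterministic estimate.

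*Choosing $t$.* Let $\Theta(t)=(\mathbb EF(Z^{(t)}))^{1/2}$. From the definition of $F$,
$$\big|\sqrt{F(z+x)}-\sqrt{F(z)}\big|^2\le x^\top(Q-Q^2)x+\|(I-Q)x\|^2.\tag{6}$$
So $\Theta$ is Lipschitz with constant $\sqrt{v+V(Y)}\le\sqrt{\kappa v}$. If $v=0$, use $t=0$.

Otherwise, (5) and Lemma 2 place a minimizer of $\Theta$ in $[0,\sqrt{\kappa\operatorname{val}/v}]$. A grid of mesh at most $\eta\sqrt{\operatorname{val}/(\kappa v)}$ on this interval needs $O(\kappa/\eta)$ points. One of them satisfies
$$\Theta(t)^2\le\big(\sqrt{\Gamma_s(\kappa)}+\eta\big)^2\operatorname{val}.$$
By Markov's inequality, a sample has $F\le(1+\eta)\Theta(t)^2$ with probability at least $\eta/(1+\eta)$. So $O(1/\eta)$ samples per grid point suffice. By (6), sampling with polynomially many bits changes $\sqrt F$ by at most $\eta\sqrt{p_0}$, except with negligible probability. For small $\eta$, the resulting ratio is below $\rho$. ∎

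## 4 Complexity

In this section we turn any pair $(\mathcal C,U)$ in (1) into a reduction.

A *Smooth Label Cover* instance consists of a regular graph $(\mathcal V,\mathcal E)$ and, for each edge $e$ and endpoint $v$, a map $\pi_{ev}:[n]\to[n']$. A labelling $j:\mathcal V\to[n]$ satisfies $e=vv'$ if $\pi_{ev}(j(v))=\pi_{ev'}(j(v'))$. We use the following result of [9], as stated in [10, Theorem 2.1].

**Theorem 3** ([9]). *For all $\zeta,\gamma>0$ there are integers $n,n'$, and an integer $\nu$ depending only on $\zeta$, with the following property. It is NP-hard to distinguish satisfiable instances from those in which every labelling satisfies less than a fraction $\zeta$ of the edges, even when:*

- *for each $v$ and $i\ne j$, at most a fraction $\gamma$ of the edges $e$ at $v$ have $\pi_{ev}(i)=\pi_{ev}(j)$;*
- *every fibre of every $\pi_{ev}$ has at most $\nu$ elements;*
- *for every $\eta>0$, each set of $\eta|\mathcal V|$ vertices spans at least $\eta^2|\mathcal E|/2$ edges.*

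**The gadget.** Let $1\le\rho<\Gamma_s(\kappa)$. Choose $\kappa_0\in(1,\kappa)$, the square of a rational, with $\rho<\Gamma_s(\kappa_0)$. In this section $\delta=1/(\kappa_0-1)$. Choose $\mathcal C$ of type $s$ and $U$ with
$$G^\star:=\inf_tG(U,t)>\rho D(U).$$
Then $V(U)>0$, since otherwise $G=D$. So the relevant values of $t$ stay bounded under small perturbations of $U$, and the inequality survives them. We may therefore assume that $U$ is uniform on a finite multiset $\Omega$ of rational points.

Let $\mu=\mathbb EU$, and let $U_1,U_2,\dots$ be independent copies of $U$. For $a\in\mathbb R^n$, define
$$\Psi(a)=\mathbb E\,d\Big(\mu+\sum_ja(j)(U_j-\mu)\Big)^2+\delta\|a\|^2V(U).$$
Note that $\Psi(e_j)=D(U)$. Choose $\eta>0$ with $(1-3\eta)G^\star>\rho D(U)$, and put $B^2=G^\star/(\eta\delta V(U))$. There is $\lambda>0$, independent of $n$, such that
$$\|a\|\le B,\quad\|a\|_\infty\le\lambda\quad\Longrightarrow\quad\Psi(a)\ge(1-\eta)G^\star.\tag{7}$$
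Otherwise there would be counterexamples with $\|a\|_\infty\to0$ and $\|a\|\to t$ for some $t\le B$. By Lindeberg's central limit theorem, the argument of $d$ would converge in law to $U^{(t)}$. Its fourth moments are bounded, and $d^2$ is continuous with quadratic growth. So $\Psi(a)\to G(U,t)\ge G^\star$, a contradiction.

**The instance.** Apply Theorem 3 with
$$\zeta=\frac{\eta^2}4\Big(\frac{\lambda^2}{4B^2}\Big)^2,\qquad\gamma=\frac{\eta^2}4\Big(\frac{\lambda^2}{16\nu^2B^2}\Big)^2.$$
Let $\mathcal H$ be the space of families $a=(a_v)_{v\in\mathcal V}$, with $a_v\in\mathbb R^n$, such that
$$\sum_{j\in\pi_{ev}^{-1}(l)}a_v(j)=\sum_{j\in\pi_{ev'}^{-1}(l)}a_{v'}(j)\qquad\text{for all }e=vv'\text{ and }l\in[n'].\tag{8}$$
The feasible set is a product of copies of $\mathcal C$, one for each $(v,\omega)\in\mathcal I=\mathcal V\times\Omega^n$. In its ambient space, let $c$ have all blocks equal to $\mu$. Let $\mathcal S$ be the subspace of vectors
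$$h_{v,\omega}=\sum_ja_v(j)(\omega_j-\mu),\qquad a\in\mathcal H,$$
and let $\Pi$ be the orthogonal projection onto $\mathcal S$. Set
$$\tilde X=I-(1-\kappa_0^{-1/2})\Pi,\qquad y=\tilde Xc,\qquad X=\tilde XR.$$
The blocks of $R$ list the generators of the cones, so $R=I$ unless $s=\ast$. These data are rational and computable in polynomial time. The eigenvalues of $\tilde X^\top\tilde X$ belong to $\{1/\kappa_0,1\}$.

**Lemma 3.** *If the Label Cover instance is satisfiable, then $p^\star\le|\mathcal I|D(U)$. If every labelling satisfies less than a fraction $\zeta$ of the edges, then $p^\star\ge(1-3\eta)|\mathcal I|G^\star$.*

*Proof.* Since $\delta/(1+\delta)=1/\kappa_0$,
$$\|\tilde Xz-y\|^2=\min_{h\in\mathcal S}\big\{\|z-c-h\|^2+\delta\|h\|^2\big\}.$$
Minimizing over feasible $z$ first, we obtain
$$\frac{p^\star}{|\mathcal I|}=\min_{a\in\mathcal H}\ \frac1{|\mathcal V|}\sum_v\Psi(a_v).\tag{9}$$
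A satisfying labelling gives the element $a_v=e_{j(v)}$ of $\mathcal H$. This proves the first claim.

For the second, fix $a\in\mathcal H$. Call $v$ *heavy* if $\|a_v\|\le B$ and $\|a_v\|_\infty>\lambda$. We show, by the decoding argument of [9, 10], that fewer than $\eta|\mathcal V|$ vertices are heavy. Suppose not, and for heavy $v$ let
$$J_v=\{j:|a_v(j)|\ge\lambda/2\},\qquad J'_v=\{j:|a_v(j)|\ge\lambda/(4\nu)\}.$$
Then $|J_v|\le4B^2/\lambda^2$ and $|J'_v|\le16\nu^2B^2/\lambda^2$.

The heavy vertices span at least $\eta^2|\mathcal E|/2$ edges. By a union bound and the choice of $\gamma$, at most $\eta^2|\mathcal E|/4$ edges have a heavy endpoint $v$ at which $\pi_{ev}$ fails to be injective on $J'_v$. Consider one of the remaining edges $e=vv'$ between heavy vertices.

Pick $j$ with $|a_v(j)|>\lambda$, and let $l=\pi_{ev}(j)$. The other labels in its fibre lie outside $J'_v$. So the left side of (8) has absolute value at least $3\lambda/4$. On the right side, at most one label lies in $J'_{v'}$, and the labels outside $J'_{v'}$ contribute at most $\lambda/4$. Hence that fibre meets $J_{v'}$.

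Label each heavy $v$ independently and uniformly from $J_v$. Each remaining edge is satisfied with probability at least $(\lambda^2/4B^2)^2$. The expected satisfied fraction is thus at least $\zeta$, a contradiction.

We may assume that the average in (9) is at most $G^\star$. Then, by Markov's inequality, at most $\eta|\mathcal V|$ vertices have $\|a_v\|>B$. So (7) applies to at least $(1-2\eta)|\mathcal V|$ vertices, and the average is at least $(1-2\eta)(1-\eta)G^\star$. ∎

*Proof of Theorem 1(2).* Lemma 3 gives a constant gap strictly larger than $\rho$. To make the numbers small, round the entries of $\tilde X$ to a grid of inverse polynomial mesh, changing it by at most $\epsilon$ in operator norm. Redefine $y=\tilde Xc$ and $X=\tilde XR$.

Every value $\|\tilde X(z-c)\|$ changes by a factor within $1\pm\epsilon\sqrt{\kappa_0}$. For a small constant $\epsilon$, the gap stays above $\rho$ and the condition number stays below $\kappa$. Clearing denominators gives polynomially bounded integers. ∎

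**Remark 2.** Without a bound on the conditioning, it is NP-hard to achieve any finite ratio, even for groups of size at most two. Take an instance of one-in-three satisfiability without negations [13]. Create a singleton group $w_0$, and groups $(u_j,v_j)$ and $(u_j',v_j')$ for each variable. Minimize $(w_0-1)^2$ plus $L^2$ times the sum of the squares of
$$u_j-u_j',\qquad v_j+v_j',\qquad u_j+v_j-w_0,\qquad u_a+u_b+u_c-w_0\ \text{ (one per clause }\{a,b,c\}).$$
A satisfying assignment gives value 0.

Conversely, suppose that all these forms are smaller than $|w_0|/10$ in absolute value, and scale so that $w_0=1$. The two sign constraints force $|u_j|<0.1$ or $|v_j|<0.1$. So each $u_j$ is within $0.2$ of $\{0,1\}$, and rounding satisfies every clause. For an unsatisfiable instance, therefore,
$$p^\star\ge\min_{w_0}\big\{(w_0-1)^2+L^2w_0^2/100\big\}=\frac{L^2}{L^2+100}.$$
The zero predictor has value 1, so a perfect fit cannot even be distinguished from almost no fit.

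## 5 Size of the threshold

We now prove Theorem 2. Each upper bound uses a value of $t$ that does not depend on $U$, so it suffices to prove it for a single group with cone $\mathcal K$. We write $\mu=\mathbb EU$ and $V=V(U)$.

### 5.1 Lower bounds

Let $\psi(t)=\mathbb E(1-t|g|)_+^2$ and $c_0=\sqrt{2/\pi}$. Since $(x-1)_+^2\le x^4/16$,
$$\psi(t)\ge1-2c_0t+t^2-3t^4/16.\tag{10}$$
We claim that, for $z\ge2$ and $t\ge0$,
$$\psi(t)+(z-1)t^2\ge1-\frac2{3z}.\tag{11}$$
This is clear for $t\ge1$. Otherwise put $u=zt\le z$. By (10), it suffices to show that
$$(u-c_0)^2+\Big(\frac23-\frac2\pi\Big)\ge\frac{3u^4}{16z^3}.$$
For $u\le1$, the right side is at most $3/128<2/3-2/\pi$. For $1\le u\le2$, it is at most $3u^4/128\le(u-0.8)^2$. For $u\ge2$, it is at most $3u/16\le(u-0.8)^2$. Since $c_0<0.8$, (11) follows.

Let $\beta=\delta/\chi$, fix $x\ge1$, and put $\lambda=1/(1+\beta x)$ and $\sigma^2=(x-1)\lambda^2/\chi$. Let $b$ be a uniform random sign. We build $U$ on two groups, depending on a large integer $L$.

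- For $s\ne\ast$, both groups are pairs. They carry $(1+\lambda b,\,-1+\lambda b)$ and $(L,\,\sigma(\zeta+1/L))$, where $\zeta\ge-1/L$ is two-valued with mean 0 and variance 1.
- For $s=\ast$, the first group has the cone $\{(x_1,x_2):|x_2|\le Lx_1\}$ and carries $(\lambda b,L)$. The second carries the vector $U'$ of (4).

In both cases $V=x\lambda^2/\chi$. If $\lambda b$ is replaced by a real number $r$, the distance in the first group tends to $(1-|r|)_+$ as $L\to\infty$. The second group is always feasible, while its contribution to $\mathbb E\,d(U^{(t)})^2$ tends to $\chi t^2\sigma^2$. The convergence is uniform for bounded $t$, and the term $\delta t^2V$ rules out large $t$. Thus $D(U)\to(1-\lambda)^2+\beta x\lambda^2=\beta x/(1+\beta x)$, and after rescaling $t$,
$$\Gamma_s(\kappa)\ge\frac{1+\beta x}{\beta x}\ \inf_{t\ge0}\big[\psi(t)+(z-1)t^2\big],\qquad z=x(1+\beta).\tag{12}$$

Take $x=\max\{1,2/(1+\beta)\}$. Whether $\beta\ge1$ or $\beta<1$, (11) and (12) give
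$$\Gamma_s(\kappa)\ge1+\frac1{3\beta}=1+\frac{\chi(\kappa-1)}3 .$$

As $\kappa\to1$, we have $x=1$ and $z=1+\beta\to\infty$. The minimizer in (12) has $t^2\le1/\beta$, so by (10) the infimum is at least $1-2/(\pi z)-O(\beta^{-2})$. Hence $\Gamma_s(\kappa)\ge1+(1-2/\pi)/\beta-O(\beta^{-2})$, which is the lower bound in part 3.

### 5.2 Upper bounds for all condition numbers

*Part 1.* Take $t=0$. The distances $d_\pm$ to $\pm\mathcal K$ are convex functions, and $d_+-d_-$ is $2\sqrt\chi$-Lipschitz. For general cones this is immediate. For orthants it holds because the map from a vector to the pair of its positive and negative parts is 1-Lipschitz. With $J=d_+(U)-d_-(U)$,
$$d(\mu)\le\min_\pm\mathbb E\,d_\pm(U)=\mathbb E\,d(U)+\tfrac12\big(\mathbb E|J|-|\mathbb EJ|\big)\le\sqrt{\mathbb E\,d(U)^2}+\sqrt{\chi V}.$$
The Cauchy–Schwarz inequality then gives the bound in part 1:
$$G(U,0)=d(\mu)^2\le(1+\chi/\delta)D(U).\tag{13}$$

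*Part 2.* Take $t=1/2$, and let
$$H(a,\theta)=\int_{-\infty}^\theta(a+x)_+^2\,\varphi(x)\,dx.$$
The following fact is proved in the Appendix.

**Lemma 4.** *If $a,a'>0$ and $aa'=4$, then some $\theta\in[-a,a']$ satisfies $H(a,\theta)\le1$ and $H(a',-\theta)\le1$.*

We first show that a finitely supported $W$ with values in $\mathcal C$ satisfies
$$\mathbb E\,d(W^{(1/2)})^2\le V(W)/4.\tag{14}$$
If $\Pr[W\ge0]\in\{0,1\}$, then $\mathbb EW\in\mathcal C$ and (14) is clear. Otherwise, standardize the indicator of $\{W\ge0\}$ to obtain a variable $\xi$ with values $1/r$ and $-r$, for some $r>0$. Then
$$W=u\,(\xi+r)+u'(\xi-1/r)+S,$$
with fixed vectors $u,u'\ge0$ and $\mathbb E[S\mid\xi]=0$. Put $a=2r$ and $a'=2/r$. The vector $2W^{(1/2)}$ has the law of $u(g+a)+u'(g-a')+S^{(1)}$, with $S^{(1)}$ independent of $g$.

Take $\theta$ from Lemma 4. Project $u(g+a)+u'(g-a')$ onto the nonpositive orthant if $g\le\theta$, and onto the nonnegative orthant otherwise. The errors are at most $\|u\|(a+g)_+$ and $\|u'\|(a'-g)_+$, respectively. Therefore
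$$4\,\mathbb E\,d(W^{(1/2)})^2\le\|u\|^2+\|u'\|^2+V(S)\le\|u+u'\|^2+V(S)=V(W),$$
which is (14).

For general $U$, let $W$ be a nearest point of $\mathcal C$ and put $E=U-W$. Couple the Gaussian vectors so that $U^{(1/2)}=W^{(1/2)}+E^{(1/2)}$. By (14), the triangle inequality and the Cauchy–Schwarz inequality,
$$\sqrt{\mathbb E\,d(U^{(1/2)})^2}\le\frac{\sqrt V+\sqrt{V(E)}}2+\sqrt{\|\mathbb EE\|^2+\frac{V(E)}4}\le\frac{\sqrt V}2+\sqrt{\frac43\,\mathbb E\,d(U)^2}.$$
One more application of Cauchy–Schwarz gives
$$G(U,\tfrac12)\le\Big(\frac1{4\delta}+\frac43+\frac14\Big)D(U)=\Big(\frac\kappa4+\frac43\Big)D(U).$$

### 5.3 Nearly orthogonal designs

It remains to prove the upper bound in part 3. Take $t=\sqrt{2/\pi}$ and put $\omega=1-2/\pi$. Let $r_\pm$ be $\mu$ minus its projection onto $\pm\mathcal K$, and set
$$r=r_+-r_-,\qquad o=\tfrac12(\|r_+\|^2-\|r_-\|^2),\qquad\lambda^2=\operatorname{Var}\langle r,U\rangle .$$
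For orthants $r_+\perp r_-$. So in all cases $\|r\|^2\le2\chi(\|r_+\|^2+\|r_-\|^2)$, and
$$\lambda^2\le4\chi\big(d(\mu)^2+|o|\big)V.\tag{15}$$

The quantity $d_\pm(\mu+x)^2$ exceeds $\|r_\pm\|^2+2\langle r_\pm,x\rangle$ by an amount in $[0,\|x\|^2]$. The minimum of these two affine functions is their average minus $|o+\langle r,x\rangle|$. Taking expectations, we obtain
$$G(U,t)-D(U)\le\Delta-bV,\qquad\Delta=\sqrt{o^2+\lambda^2}-\mathbb E|o+t\lambda g|,\qquad b=\omega\delta-\frac2\pi .$$

Jensen's inequality gives $\Delta\le\lambda^2/(2|o|)$ for $o\neq0$. We also have $\Delta\le\omega\lambda$. To see this, scale to $\lambda=1$ and note that equality holds at $o=0$. For $o\ge0$,
$$\frac{d\Delta}{do}=\int_0^o\big[(1+x^2)^{-3/2}-e^{-\pi x^2/4}\big]dx.$$
The integrand has the sign of $\pi x^2/4-\frac32\ln(1+x^2)$, which is first negative and then positive. Its integral over $(0,\infty)$ is zero. So the derivative is nonpositive, and $\Delta$ is even in $o$.

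Let $\kappa$ be close enough to 1 that $b\ge4$. If $|o|>4d(\mu)^2/b$, then the first bound on $\Delta$ and (15) give $\Delta\le2(1+b/4)V\le bV$, so $G(U,t)\le D(U)$. Otherwise, the second bound and (15) give
$$\Delta-bV\le2\omega\,d(\mu)\sqrt{\chi(1+4/b)V}-bV\le\frac{\chi\omega^2(1+4/b)}b\,d(\mu)^2 .$$
By (13), the last expression is at most $\big(\chi\omega/\delta+O(\delta^{-2})\big)D(U)$. This completes the proof of Theorem 2. ∎

## 6 Conclusions

We have strengthened the NP-completeness of PartitionedLS to an exact approximation threshold, for every condition number and group size. One convex relaxation, followed by Gaussian sampling and a projected gradient step, comes arbitrarily close to it. Collinearity inside the groups raises the threshold only by a bounded factor. It does raise it, since Theorem 2 gives $\Gamma_\ast(\kappa)>\Gamma_\infty(\kappa)$ for $\kappa>8$ and for $\kappa$ close to 1.

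The threshold is characterized by the variational problem (1), for which we do not have a closed form. We also do not know whether $\Gamma_2=\Gamma_\infty$. Theorem 2 shows that they agree to first order at $\kappa=1$, and that their ratio is asymptotically at most $3/2$.

## Appendix

### Proof of Lemma 4

By symmetry, assume $a\le2$. It suffices to find any real $\theta$ satisfying both inequalities, because clipping $\theta$ to $[-a,a']$ preserves them. If $a\le0.46$, take $\theta=a'$, since $H(0.46,\infty)<0.99$ and $H(a',-a')=0$.

For $\theta>-a$, the function $H$ and its partial derivatives are
$$H=(a^2+1)\big(\Phi(\theta)-\Phi(-a)\big)+a\varphi(a)-(2a+\theta)\varphi(\theta),$$
$$H_a=2\big[a(\Phi(\theta)-\Phi(-a))+\varphi(a)-\varphi(\theta)\big],\qquad H_\theta=(a+\theta)^2\varphi(\theta).$$
The function $(a+x)_+^2\varphi(x)\mathbf 1[x\le\theta]$ is log-concave in $(a,\theta,x)$. Marginals of log-concave functions are log-concave [14], so $\ln H$ lies below its tangent planes. The tangent plane at $(a_0,\theta_0)$ shows that $H(a,\theta)\le1$ whenever
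$$\theta\le\theta_0-\frac{H\ln H+H_a\,(a-a_0)}{H_\theta},$$
where $H,H_a,H_\theta$ are evaluated at $(a_0,\theta_0)$. Each row of Table 2 gives such a half-plane, written $\theta\le c-c'a$, with $c$ rounded down and $c'$ rounded up.

**Table 2.** Half-planes on which $H\le1$ for $a>0$

| Row | $(a_0,\theta_0)$ | $H$ | $H_a$ | $H_\theta$ | $c$ | $c'$ |
|---|---|---|---|---|---|---|
| 1 | $(2,\ 0)$ | 0.8985 | 1.2191 | 1.5958 | 1.587 | 0.765 |
| 2 | $(1.25,\ 0.75)$ | 0.9607 | 1.4323 | 1.2045 | 2.267 | 1.190 |
| 3 | $(3.5,\ -0.75)$ | 1.1207 | 0.9842 | 2.2774 | 0.705 | 0.433 |
| 4 | $(0.75,\ 1.5)$ | 0.9413 | 1.4031 | 0.6557 | 3.190 | 2.141 |
| 5 | $(5.5,\ -1.5)$ | 0.8573 | 0.4758 | 2.0723 | −0.175 | 0.230 |

Apply row $i$ to $(a,\theta)$ and row $j$ to $(4/a,-\theta)$. A suitable $\theta$ exists as soon as
$$c_i'a+4c_j'/a\le c_i+c_j .$$
The left side is convex in $a$, so it is enough to check the endpoints of an interval.

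- On $[1.55,2]$, use rows $(1,1)$. The left side is at most $3.160<3.174$.
- On $[0.94,1.55]$, use rows $(2,3)$. It is at most $2.962<2.972$.
- On $[0.46,0.94]$, use rows $(4,5)$. It is at most $2.992<3.015$.

These intervals cover $[0.46,2]$. ∎
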